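# Fixed Design Analysis of Memory-Limited Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual learning (CL) of two linear regression tasks with fixed designs and commuting covariances, allowing any learner that keeps $B$ bits between the tasks. Joint learning has excess risk at most $\delta=\sigma^2d/n$. With one stored vector, $\ell_2$-regularization attains forgetting $\varepsilon$ and intransigence $\eta$ whenever $\varepsilon\eta\ge\delta$. We prove that this trade-off binds every learner, up to a constant, until its memory reaches about $m/4$ vectors, where $m$ is the largest eigenvalue multiplicity of the second covariance. At that memory the trade-off disappears. Consequently, the minimax excess risk stays at order $\sqrt\delta$ over the whole range in between. For large $d$ and small $\delta$, matching joint learning takes $\frac{d}{2m}\lfloor (m+1)^2/4\rfloor\log_2(1/\delta)$ bits to leading order.

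## 1 Introduction

A continual learner sees its tasks one after another and keeps only a summary of the past. If it moves freely toward new data, it damages its fit to old data, which is called *forgetting*. If it moves too little, it underfits the new data, which is called *intransigence*.

Li, Wu and Braverman (2023) computed both quantities for $\ell_2$-regularized CL ($\ell_2$-RCL) on two fixed design regression tasks with commuting covariances. They found problems on which no regularization strength makes both small. Their learner stores one $d$-dimensional vector, and they left memories of $k>1$ vectors to future work. Later work showed that a full Hessian removes the difficulty (Zhao et al., 2024) and that low-rank penalties need not (Li et al., 2025). These results concern particular algorithms. We ask how far the trade-off can be improved by any algorithm.

**Contributions.** Let $m$ bound the eigenvalue multiplicities of the second covariance, and put $k_m=\lfloor(m+1)^2/4\rfloor/m$.

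1. We show that $\ell_2$-RCL, started from a norm-constrained fit, attains $\text{forgetting}\times\text{intransigence}\le\sigma^2d/n$ with one vector of memory.
2. Our main result is that beating this product by a large constant factor requires nearly $k_m-4$ vectors, each at full precision. This holds for all learners, even those that know the second design in advance.
3. We give a learner that uses about $k_m$ vectors and has intransigence $O(\sigma^2d/n)$. At this level of intransigence, our upper and lower bounds have the same leading constant.

The proofs are in the appendix.

## 2 Preliminaries

**Two linear regression tasks.** Task $t\in\{1,2\}$ has a design $X_t\in\mathbb R^{n\times d}$, labels $y_t\in\mathbb R^n$, covariance $H_t=X_t^\top X_t/n$ and risk $\mathcal R_t(w)=\frac1n\mathbb E\|y_t-X_tw\|^2$. The joint risk is $\mathcal R=\mathcal R_1+\mathcal R_2$.

**Continual learning.** A *$B$-bit learner* maps $(X_1,y_1)$ to a string of $B$ bits. It then maps this string and $(X_2,y_2)$ to an output $w^{(2)}$. Both maps may be arbitrary measurable functions. They may share a random seed, which is independent of the data and is not charged to the memory.

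**Remark (Memory size).** We count bits because one unrestricted real number can encode a whole dataset. A vector in the unit ball, stored with squared error $\varepsilon$, takes $\frac d2\log_2\frac1\varepsilon+O(d)$ bits. When the forgetting target is $\varepsilon$, we therefore call $\frac d2\log_2\frac1\varepsilon$ bits *one vector*.

**$\ell_2$-Regularized continual learning.** Given a stored vector $u$ and $\mu>0$, $\ell_2$-RCL outputs
$$w^{(2)}=\arg\min_w\ \tfrac1n\|y_2-X_2w\|^2+\mu\|w-u\|^2 .$$

**A forgetting-intransigence decomposition.** Let $w^{(1)}$ be the minimum-norm least squares solution of the first task. Following Li et al. (2023), define
$$\mathcal F=\mathcal R_1(w^{(2)})-\mathcal R_1(w^{(1)}),\qquad 
\mathcal I=\mathcal R_2(w^{(2)})-\min\mathcal R_2+\mathcal R_1(w^{(1)})-\min\mathcal R_1 .$$
When the tasks share a minimizer, $\mathcal F+\mathcal I$ is the joint excess risk.

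## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Fixed design and shared parameter).** The designs are deterministic, $n\ge d$, and $y_t=X_tw^*+\text{noise}$, where all noise entries are independent $N(0,\sigma^2)$.

**Assumption 2 (Scale).** $\|w^*\|\le1$ and $H_1,H_2\preceq I$.

**Assumption 3 (Commuting covariances).** $H_1H_2=H_2H_1$, and every eigenvalue of $H_2$, including zero, has multiplicity at most $m$. We take $m$ to divide $d$.

The learner knows $n,d,m,\sigma$, but is not given a common eigenbasis. For $m=d$, Assumption 3 is the commutativity assumption of Li et al. (2023).

**Notations.** Logarithms are in base 2, and $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|$ is the operator norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Put
$$\delta=\frac{\sigma^2d}{n},\qquad k_m=\frac1m\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor,\qquad D=k_md .$$
Thus $k_1=k_2=1$ and $k_3=4/3$. The sequence $k_m$ is nondecreasing, with $m/4\le k_m\le m/4+1$.

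### 3.2 Risk Bounds for Joint Learning

Least squares on the pooled data has expected joint excess risk $\sigma^2\operatorname{rank}(H_1+H_2)/n$ (Li et al., 2023). Its worst-case value $\delta$ is our baseline.

### 3.3 Memory Bounds for Continual Learning

Let $B^*(\varepsilon,\eta)$ be the least $B$ for which some $B$-bit learner has $\mathbb E\mathcal F\le\varepsilon$ and $\mathbb E\mathcal I\le\eta$ on every problem satisfying Assumptions 1 to 3.

**Theorem 1 (The memory cost of the trade-off).** *There is an absolute constant $C$ such that the following holds for all $\varepsilon,\eta\in[C\delta,1/C]$, with $\ell=\log(1/\varepsilon)$.*

*(a) We always have $B^*\ge\frac d2\ell-Cd$. If $\varepsilon\eta\ge\delta$, then $\ell_2$-RCL gives $B^*\le\frac d2\ell+Cd$.*

*(b) If $\varepsilon\eta<\delta$, then*
$$B^*\ge\Big(1-\frac Ch\Big)\frac D2\,\ell-2d\log\frac\eta\delta,\qquad h=\min\Big\{\log\frac{\delta}{\varepsilon\eta},\ \sqrt\ell\Big\}.$$
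*This holds even if $X_2$ is a fixed matrix known in the first phase.*

*(c) We always have*
$$B^*\le\frac{D+2}{2}\,\ell+C(D+d\log\ell).$$

**The effect of the product $\varepsilon\eta$.** Since $\eta/\delta<1/\varepsilon$ in (b), the subtracted term is at most four vectors. So for large $m$ and $\ell$, the required memory jumps from one vector to about $m/4$ vectors as $\varepsilon\eta$ falls a large constant factor below $\delta$. By (c), essentially the same memory already brings intransigence down to $C\delta$. When $\eta=O(\delta)$ and $\varepsilon\to0$, the subtracted term is negligible, and (b) and (c) agree up to a factor $1+2/D+o(1)$.

**Corollary 2 (Minimax risk).** *Let $\mathfrak R(B)$ be the minimax expected joint excess risk of $B$-bit learners. For every $\gamma\in(0,1)$ there are $c_\gamma,\delta_\gamma>0$ such that the following holds for $\delta\le\delta_\gamma$ and $B=k\cdot\frac d4\log\frac1\delta$.*

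1. *If $1+\gamma\le k\le(1-\gamma)k_m-4$, then $c_\gamma\sqrt\delta\le\mathfrak R(B)\le2\sqrt\delta$.*
2. *If $k\ge(1+\gamma)(k_m+2/d)$, then $\mathfrak R(B)\le2\delta^{1/2+\gamma/4}$.*

*Moreover, for each sufficiently large constant $K$, the least $B$ with $\mathfrak R(B)\le K\delta$ satisfies*
$$(1-o(1))\frac D2\log\frac1\delta\le B\le(1+o(1))\frac{D+2}2\log\frac1\delta$$
*as $\delta\to0$, uniformly in $d$ and $m$.*

**The effect of the new labels.** In our hard problems, the first task determines an affine subspace containing $w^*$, and the second gives a noisy copy of $w^*$. A good learner must move this copy closer to the subspace. One would like to reconstruct the subspace by running the learner on many second tasks. However, their labels already reveal the leading digits of the subspace. Charging for those labels leaves a bound of only about $\frac D2\log\frac{\delta}{\varepsilon\eta}$, which misses the jump.

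We instead reveal four vectors and simulate a continuum of second tasks from their linear combinations. The simulated tasks are strongly dependent, but Lemma 3 shows that they suffice to recover one more digit of the subspace. The same four vectors serve for every digit, so we pay for them once.

### 3.4 Examples

**When is one vector enough?**

**Example 1.** Let $m\le2$, $d\to\infty$ and $\delta\to0$. Then $(1+o(1))\frac d2\log\frac1\delta$ bits are necessary and sufficient for excess risk $O(\delta)$.

This is the cost of storing the weights alone, and it holds however dissimilar the two spectra are. The simulated problems $\mathtt Q(k,l)$ of Li et al. (2023) have $m=1$ and, after the labels are rescaled, belong to this class.

**When does additional memory fail to help?**

**Example 2.** Let $m=d\to\infty$ and $\delta\to0$, and fix $\gamma\in(0,1)$. The minimax excess risk has order $\sqrt\delta$ throughout the range
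$$(1+\gamma)\frac d4\log\frac1\delta\ \le\ B\ \le\ (1-\gamma)\frac{d^2}{16}\log\frac1\delta .$$
For fixed $\alpha\in(\frac12,1]$, excess risk $O(\delta^\alpha)$ requires and is attained with $(1+o(1))\frac{\alpha d^2}{8}\log\frac1\delta$ bits.

The hard problems here have $H_2$ proportional to the identity. Such a task reveals nothing about the eigenvectors of $H_1$.

## 4 Related Works

**Continual learning in practice.** Curvature-based penalties store a diagonal (Kirkpatrick et al., 2017) or a sketch (Li et al., 2021) of an importance matrix. The learner in Theorem 1(c) also uses a quadratic penalty. It builds the penalty from random perturbations of the old weights after seeing the new eigenspaces. Restricting an ensemble covariance to a suitable basis is familiar from data assimilation (Kasanický et al., 2015).

**Continual learning in theory.** Zhao et al. (2024) match joint training under commutativity, using a full matrix penalty. Li et al. (2025) relate the rank of a quadratic penalty to its risk in a one-hot random design. The lower bounds in both papers apply to specified algorithms.

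Among lower bounds for all algorithms, Chen et al. (2022) treat PAC learning of many tasks, and Sharan et al. (2019) treat a stream of Gaussian examples. The closest results are those of Dagan et al. (2019) and Xu (2027).

Dagan et al. prove that $\Omega(d^2)$ bits are needed for noiseless regression. They use two generic subspaces, whose projections do not commute. On noiseless commuting tasks, minimum-norm updating is exact with one vector, so our obstruction has a different source.

Xu studies low-rank updates that fit a query exactly while protecting an old loss. The bounds are tight up to logarithmic factors and include a term $d^2\log(1+1/(d\varepsilon))$, proved by running the decoder on coordinate queries. In our model, a valid query already carries information about the old task. Overcoming this dependence gives the jump in Theorem 1. Neither paper obtains the dependence on multiplicity or the leading constant.

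**Techniques.** Generating many queries from a few revealed ones is inspired by Rackoff's proof of the theorem of Goldreich and Levin (1989). Yu and Blanchard (2026) also use increasingly accurate versions of a hidden subspace, for feasibility problems. Our code uses correlated sampling (Braverman and Rao, 2011; Li and Anantharam, 2021), and its length is governed by an integral of the kind introduced by Shtarkov (1987).

## 5 Conclusion

For commuting fixed designs, $\ell_2$-regularization has the optimal worst-case trade-off, up to constants, at every memory size from one vector to nearly $m/4$ vectors. Beyond that size, intransigence can be reduced to the level of joint learning.

Our bounds leave an additive gap of about four vectors when $\eta$ is polynomially larger than $\delta$. The optimal code is not computationally efficient, although its uncompressed version is efficient and stores $8m+1$ real vectors. The upper bounds also rely on exact commutativity.

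## A Missing Proofs

Write $\mathcal E_t=\mathbb E\|w^{(2)}-w^*\|_{H_t}^2$ and $\delta_1=\mathbb E\|w^{(1)}-w^*\|_{H_1}^2=\sigma^2\operatorname{rank}(H_1)/n$. Then
$$\mathbb E\mathcal F=\mathcal E_1-\delta_1,\qquad \mathbb E\mathcal I=\mathcal E_2+\delta_1,\qquad 0\le\delta_1\le\delta. \tag{1}$$

We denote mutual information by $\mathsf I$. Suppose that $Y$ is uniform on a body $\mathcal K\subset\mathbb R^N$, and that some function of $W$ estimates $Y$ with mean squared error at most $t$. Gaussians maximize entropy at a given second moment, so
$$\mathsf I(Y;W)\ge\log\operatorname{vol}\mathcal K-\tfrac N2\log(2\pi e\,t/N). \tag{2}$$

### A.1 Proof of Theorem 1(a)

**Upper bound.** Let $u$ minimize $\|y_1-X_1w\|$ over the unit ball. Then $H_1^{1/2}u$ is the projection of $H_1^{1/2}w^{(1)}$ onto a convex set containing $H_1^{1/2}w^*$. Hence
$$\|u\|\le1,\qquad\mathbb E\|u-w^*\|_{H_1}^2\le\delta. \tag{3}$$
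Store the nearest point $\tilde u$ of a $\sqrt{\varepsilon/8}$-net of the unit ball, which takes $\frac d2\ell+O(d)$ bits. Run $\ell_2$-RCL from $\tilde u$ with $\mu=\eta/2$. Then
$$w^{(2)}-w^*=(H_2+\mu I)^{-1}\big(\mu(\tilde u-w^*)+g\big),$$
where $g=X_2^\top(y_2-X_2w^*)/n$ is independent of $\tilde u$, with mean zero and covariance $\sigma^2H_2/n$.

By commutativity, $\mu(H_2+\mu I)^{-1}$ does not increase $\|\cdot\|_{H_1}$. Also $x/(x+\mu)^2\le1/(4\mu)$ for $x\ge0$. Therefore
$$\mathcal E_1\le2\delta+\frac\varepsilon4+\frac{\delta}{4\mu}\le\varepsilon,\qquad 
\mathcal E_2\le\frac\mu4\,\mathbb E\|\tilde u-w^*\|^2+\delta\le\frac\eta2+\delta .$$
Both targets follow from (1).

**Lower bound.** Take $H_1=I$, a fixed design with $H_2$ having distinct eigenvalues in $(0,\delta]$, and $w^*$ uniform on the unit ball. The Gaussian channel bound gives $\mathsf I(w^*;y_2)\le d/2$. So the second phase has at most $B+d/2$ bits of information about $w^*$. Its mean squared error is at most $2\varepsilon$, and the ball has volume at least $d^{-d/2}$. Now (2) gives $B\ge\frac d2\ell-O(d)$. ∎

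### A.2 Proof of Theorem 1(b)

The following lemma bounds an averaged derivative by the size of the function itself.

**Lemma 3 (Three samples).** *Let $g:\mathbb R^d\to\mathbb R^{d'}$ be smooth, with $g$ and its Jacobian $\nabla g$ square integrable under $N(0,I)$. Let $x_1,x_2,x_3$ be independent $N(0,I)$ vectors. Let $a$ be uniform on the unit sphere of $\mathbb R^3$, and put $x_a=\sum_ta_tx_t$. Then*
$$\mathbb E\,\|\mathbb E_a\nabla g(x_a)\|_F^2\le\mathbb E\|g(x_1)\|^2 .$$

*Proof.* Let $g=\sum_jg_j$ be the Hermite decomposition. Then $\nabla g_j$ has Hermite degree $j-1$ and squared norm $j\|g_j\|_{L^2}^2$. For an independent copy $a'$ of $a$, the vectors $x_a,x_{a'}$ are standard Gaussians with correlation $a^\top a'$. The left side therefore equals
$$\sum_{j\ge1}j\,\|g_j\|_{L^2}^2\ \mathbb E(a^\top a')^{j-1}.$$
In three dimensions, $a^\top a'$ is uniform on $[-1,1]$. So the last expectation is $1/j$ for odd $j$ and zero for even $j$. ∎

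Part (a) covers $m=1$, so let $m\ge2$. We may assume that $h$ exceeds a large absolute constant, since the claim is otherwise vacuous. Set
$$q=2^{h/8}\ge4,\quad R=q\sqrt d,\quad\lambda=q^4\eta,\quad\rho^2=\frac{\delta}{q^2\eta},\quad L=\Big\lfloor\frac{\ell}{2\log q}\Big\rfloor-3\ge1 .$$
From $q^8\le\delta/(\varepsilon\eta)$ and $\delta\le\varepsilon,\eta\le1$, we get
$$\lambda\le1,\qquad q^6\varepsilon\le\rho^2\le q^{-2},\qquad q^{-2L}\ge q^6\varepsilon. \tag{4}$$

**Constructing the tasks.** Split the coordinates into $d/m$ blocks of size $m$. Choose $r=\lceil m/2\rceil$ coordinates in each block. Let $T$ be the set of chosen coordinates and $S$ its complement.

Consider pairs $\phi=(b,\Theta)$, where $b\in\mathbb R^T$ and $\Theta\in\mathbb R^{T\times S}$ is block diagonal. Each block of $\phi$ is an $r\times(m-r+1)$ matrix, with $b$ supplying one column. These pairs form a space of dimension $D$, with norm $\|\phi\|^2=\|b\|^2+\|\Theta\|_F^2$.

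Let $\mathcal K$ be the set of pairs whose blocks all have operator norm at most one. For $\phi\in\mathcal K$, we have $\|\Theta\|\le1$ and $\|\phi\|^2\le d$. A block with independent $N(0,1/(16m))$ entries has expected norm at most $1/2$, so it has norm at most one with probability at least $1/2$. Bounding its density by its maximum gives
$$\log\operatorname{vol}\mathcal K\ge-\tfrac D2\log m-O(D). \tag{5}$$

For $\phi\in\mathcal K$, define
$$U=\begin{pmatrix}I\\ \Theta\end{pmatrix},\qquad c=\begin{pmatrix}0\\ b\end{pmatrix},\qquad\mathcal A=\{w:w_T=\Theta w_S+b\}=c+\operatorname{range}U .$$
Let $X_1=\sqrt{n/2}\,(-\Theta\ \ I)$ and $X_2=\sqrt n\,H_2^{1/2}$, both padded with zero rows. Here $H_2$ is a fixed matrix that is scalar on each block, with distinct scalars in $[\lambda/2,\lambda]$. Take $w^*=w/R$, where $w\in\mathcal A$ and $\|w\|\le R$. Assumptions 1 to 3 hold.

Fix a $B$-bit learner meeting the targets. Let $M$ consist of its memory, its seed and the labels of the zero rows of $X_2$. The law of $M$ depends on $\phi$ but not on the choice of $w\in\mathcal A$. The other labels of the second task are equivalent to
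$$v\sim N(w,\Lambda),\qquad\Lambda=q^2\delta H_2^{-1},\qquad\rho^2I\preceq\Lambda\preceq2\rho^2I .$$
Write $p(v)=Rw^{(2)}$, where the function $p$ is determined by $M$. By (1), $\mathcal E_1\le2\varepsilon$ and $\mathcal E_2\le\eta$. The latter gives $\mathbb E\|p-w\|^2\le2d/q^2$. Hence
$$\mathbb E\|p_T-\Theta p_S-b\|^2\le4q^2\varepsilon d,\qquad\mathbb E\|p-v\|^2\le8d/q^2. \tag{6}$$

**Passing to Gaussian queries.** Define
$$\chi(v)=\mathbf 1\{\|v\|\le R/4\},\qquad e(v)=\chi(v)p_S(v)-v_S,\qquad\Sigma=UU^\top+\Lambda\preceq3I .$$
We claim that, for fixed $\phi$ and $v\sim N(c,\Sigma)$ independent of $M$,
$$\mathbb E\,\chi\|p_T-\Theta p_S-b\|^2\le4q^2\varepsilon d,\qquad\mathbb E\|e\|^2+d\,\mathbb E(1-\chi)\lesssim d/q^2. \tag{7}$$

To see this, take all projections in the norm $\|\cdot\|_{\Lambda^{-1}}$. If $\chi(v)=1$, the projection $v'$ of $v$ onto $\mathcal A$ satisfies
$$\|v'\|\le\|c\|+\sqrt2\,\|v-c\|\le(1+2\sqrt2)R/4\le R .$$
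For any $w\in\mathcal A$, let $w'$ be its projection onto the convex set $\mathcal A\cap\{\|x\|\le R\}$. This set contains $v'$, so $w'$ is at least as close to $v'$ as $w$ is. By Pythagoras' theorem, $w'$ is also at least as close to $v$.

Thus, on $\{\chi=1\}$, the density of $N(w,\Lambda)$ is at most that of $N(w',\Lambda)$. Both bounds in (6), with a factor $\chi$ inserted, therefore hold for every $w\in\mathcal A$. Average them over $w\sim N(c,UU^\top)$. The claim now follows from
$$\|e\|^2\le\chi\|p-v\|^2+(1-\chi)\|v\|^2,\qquad1-\chi\le16\|v\|^2/R^2,\qquad\mathbb E\|v\|^4\lesssim d^2 .$$

**Revealing four vectors.** Let $\Delta=(\Delta_1,\dots,\Delta_L)$ have independent entries uniform on $\mathcal K$, and put $\phi=\sum_iq^{-i}\Delta_i\in\mathcal K$. Given $\Delta$, draw
$$v_0\sim N(c,q^{-2}\Sigma),\qquad v_1,v_2,v_3\sim N\big(0,(1-q^{-2})\Sigma\big),$$
independently of each other and of $M$. Let $Z=(M,v_0,\dots,v_3)$.

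Each $v_t$ has $\mathbb E\|v_t\|^2\le3d$ and conditional covariance at least $q^{-2}\rho^2I$. So $\mathsf I(\Delta;v_t)\le\frac d2\log(3q^2/\rho^2)$. Conditional independence then gives
$$\mathsf I(\Delta;Z)\le B+2d\log(3q^4\eta/\delta). \tag{8}$$
We will prove that, for each $i\le L$,
$$\mathsf I(\Delta_i;Z\mid\Delta_{<i})\ge D\log q-O(D). \tag{9}$$
Summing (9) and using $L\ge\ell/(2\log q)-4$ and $d\le D$, we obtain
$$B\ge\Big(1-\frac{O(1)}{\log q}\Big)\frac D2\ell-O(D\log q)-2d\log\frac\eta\delta .$$
Since $\log q=h/8\le\ell/(8h)$, this is the claimed bound. It remains to prove (9).

**Simulating second tasks.** Fix $i$. Put $\theta=q^{-i}$ and $\hat\phi=\sum_{j<i}q^{-j}\Delta_j$, and form $\hat U$ from $\hat\phi$ as $U$ is formed from $\phi$. Then $\phi-\hat\phi\in2\theta\mathcal K$, so $\|U-\hat U\|\le2\theta$. Define
$$s=\frac{\min\{1,\rho/\theta\}}{5q},\qquad\Xi=s^2(\hat U\hat U^\top+4\theta^2I).$$
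The matrix $\Xi$ depends only on $\Delta_{<i}$, and
$$\frac{s^2}2UU^\top\preceq\Xi\preceq s^2(2UU^\top+12\theta^2I)\preceq\frac{\Sigma}{2q^2}. \tag{10}$$

We can therefore realize $v_0$ as $u+\zeta$, where $u\sim N(c,q^{-2}\Sigma-\Xi)$ and $\zeta\sim N(0,\Xi)$. Given $\Delta$, these are independent of each other and of $(M,v_1,v_2,v_3)$. The law of $\zeta$ given $\Delta$ depends only on $\Delta_{<i}$, so
$$\mathsf I(\zeta;\Delta,Z\mid\Delta_{<i})=\mathsf I(\zeta;v_0\mid\Delta)=\frac12\mathbb E\log\frac{\det(q^{-2}\Sigma)}{\det(q^{-2}\Sigma-\Xi)}\le\frac d2. \tag{11}$$

An observer of $(Z,\zeta,\Delta_{<i})$ can form
$$v=u+a_1v_1+a_2v_2+a_3v_3+\xi,$$
using a fresh $a$, uniform on the sphere, and a fresh $\xi\sim N(0,\Xi)$. Given $(\Delta,M,a)$, this vector has law exactly $N(c,\Sigma)$, so (7) applies.

Write $\operatorname{Av}$ for the average over $(a,\xi)$ alone. For a scalar- or vector-valued function $f$, define
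$$G[f]=\operatorname{Av}\big[f(v)\xi^\top\big]\,\Xi^{-1}U .$$
The map $G$ is linear, vanishes on constants, and satisfies $G[v_S]=I$. By (10), $\|\Xi^{-1/2}U\|^2\le2/s^2$. Bessel's inequality therefore gives, for every $f$,
$$\|G[f]\|_F^2\le2s^{-2}\operatorname{Av}\|f(v)\|^2. \tag{12}$$

The functions $f=e$ and $f=1-\chi$ are determined by $M$. For them we have a bound without the factor $s^{-2}$:
$$\mathbb E\|G[f]\|_F^2\le2\,\mathbb E\|f(v)\|^2. \tag{13}$$
To prove it, condition on $(\Delta,M,u)$. Put $\Sigma'=(1-q^{-2})\Sigma$ and $g(x)=\mathbb E_\xi f(u+\Sigma'^{1/2}x+\xi)$. Almost surely, $g$ is smooth, and $g$ and $\nabla g$ are square integrable by (7) and the inequalities of Jensen and Bessel. With $x_t=\Sigma'^{-1/2}v_t$, differentiating the Gaussian kernel gives
$$G[f]=\mathbb E_a\nabla g(x_a)\,\Sigma'^{-1/2}U .$$
Since $\|\Sigma'^{-1/2}U\|^2\le2$, Lemma 3 and Jensen's inequality yield (13).

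**Recovering the next digit.** The observer fits an affine subspace to the learner's outputs:
$$\phi'=(b',\Theta')\in\arg\min_{\hat\phi+2\theta\mathcal K}\ \operatorname{Av}\big[\chi\,\|p_T-\Theta'p_S-b'\|^2\big].$$
Ties are broken by minimum norm. Write $(\tilde b,\tilde\Theta)=\phi'-\phi\in4\theta\mathcal K$, so that $\|\tilde\Theta\|\le4\theta$ and $\|\tilde b\|^2\le16\theta^2d$.

The difference of the residuals of $\phi$ and $\phi'$ is
$$F=\chi\,(\tilde\Theta p_S+\tilde b)=\tilde\Theta v_S+\tilde b+\tilde\Theta e-(1-\chi)\tilde b .$$
Because $\phi$ is feasible, the triangle inequality and (7) give $\mathbb E\operatorname{Av}\|F\|^2\le16q^2\varepsilon d$. Applying $G$ and $\operatorname{Av}$ to $F$ gives
$$\begin{aligned}
\tilde\Theta&=G[F]-\tilde\Theta\,G[e]+\tilde b\,G[1-\chi],\\
\tilde b&=\operatorname{Av}F-\tilde\Theta(u_S+\operatorname{Av}e)+\tilde b\operatorname{Av}(1-\chi).
\end{aligned}$$
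Use (12) for $F$, and use (13) and (7) for $e$ and $1-\chi$. Also $\mathbb E\|u_S\|^2\le3d/q^2$, since $c_S=0$. We obtain
$$\mathbb E\|\phi'-\phi\|^2\lesssim\frac{q^2\varepsilon d}{s^2}+\frac{\theta^2d}{q^2}=\theta^2d\Big(\frac{25q^4\varepsilon}{\min\{\theta^2,\rho^2\}}+\frac1{q^2}\Big)\lesssim\frac{\theta^2d}{q^2},$$
where the last step uses (4).

The later digits satisfy $\|\sum_{j>i}q^{i-j}\Delta_j\|\le2\sqrt d/q$. Hence $(\phi'-\hat\phi)/\theta$ estimates $\Delta_i$ with mean squared error $O(d/q^2)$. By (2), (5), the bound $d/D\le4/m$ and the independence of the digits,
$$\mathsf I(\Delta_i;Z,\zeta\mid\Delta_{<i})\ge D\log q-O(D).$$
By (11), removing $\zeta$ costs at most $d/2$. This proves (9). ∎

### A.3 Proof of Theorem 1(c)

We first state a standard sampling lemma in the form we need.

**Lemma 4.** *An encoder knows a positive probability density $f$ on a Euclidean space. A decoder knows a function $\bar f\ge f$ with $\int\bar f\le V$. Both know $V$ and $\beta\in(0,1)$. Using a shared seed, the encoder can draw $z\sim f$ and store $B=\lceil\log(2V\beta^{-1}\ln(2/\beta))\rceil$ bits from which the decoder recovers $z$ with probability at least $1-\beta$.*

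*Proof.* The seed is a Poisson process of points $(z,t)$, $t>0$, with Lebesgue intensity and independent uniform $B$-bit labels. The encoder stores the label of the point minimizing $t/f(z)$. By the mapping theorem, this point has $z\sim f$, and the minimum is a standard exponential variable.

The decoder searches for the label among the points with $t\le\ln(2/\beta)\bar f(z)$. The chosen point is missing from this list with probability at most $\beta/2$. Another listed point has the same label with probability at most $2^{-B}V\ln(2/\beta)\le\beta/2$. ∎

Fix $\varepsilon_0\in[\delta,1/4]$. We construct a learner with $\mathcal E_1\lesssim\varepsilon_0$ and $\mathcal E_2\lesssim\delta$. By (1), taking $\varepsilon_0$ to be a small constant times $\varepsilon$ then meets both targets.

**The learner.** Let $u$ be as in (3). Put
$$A=H_1+\varepsilon_0I,\qquad\Sigma=\varepsilon_0A^{-1},\qquad N=8m,\qquad R=2+2\sqrt{\ln(1/\varepsilon_0)} .$$
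The first phase applies Lemma 4, with $\beta=\varepsilon_0/R^2$, to the joint density of the independent vectors
$$z_0\sim N(\sqrt d\,u,\Sigma),\qquad z_1,\dots,z_N\sim N(0,\Sigma).$$

The second phase knows the projections $P_j$ onto the eigenspaces of $H_2$, of dimensions $m_j\le m$. By commutativity, $\Sigma$ is block diagonal with respect to them. Let $\bar f$ be the supremum of the above joint density over all $\|u\|\le1$ and all block diagonal $\Sigma$ with spectrum in $[\varepsilon_0/2,1]$.

After decoding, with zero vectors as the default, set
$$\hat\Sigma=\sum_jP_j\Big(\frac1N\sum_{t=1}^Nz_tz_t^\top\Big)P_j,\qquad\hat A=(I+\hat\Sigma/\varepsilon_0)^{-1}+\varepsilon_0I,\qquad\bar u=z_0/\sqrt d .$$
Replace $\bar u$ by zero if $\|\bar u\|>R$. With $\tau=\delta/\varepsilon_0$, output
$$w^{(2)}=\arg\min_w\ \tfrac1n\|y_2-X_2w\|^2+\tau\|w-\bar u\|_{\hat A}^2 .$$

**Computing the memory.** Write $\nu=\sqrt d\,u$, with blocks $\nu_j$. Since $1\le e^d\prod_je^{-\|\nu_j\|^2}$, we can bound $\int\bar f$ block by block. This costs a factor $e^d$ and inserts the weight $e^{-\|\nu_j\|^2}$ in block $j$.

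Consider a block of dimension $k$ and drop its index. We have $\|\nu\|^2+\frac12\|z_0-\nu\|_{\Sigma^{-1}}^2\ge\frac13\|z_0\|^2$. Integrating over $z_0$ therefore bounds the block's contribution by $(3/2)^{k/2}J$, where
$$J=\int(2\pi)^{-kN/2}\sup_\Sigma\Big\{(\det\Sigma)^{-(N+1)/2}e^{-\operatorname{tr}(\Sigma^{-1}W)/2}\Big\}\,dz_1\cdots dz_N,\qquad W=\sum_{t=1}^Nz_tz_t^\top .$$
For a given spectrum of $\Sigma$, the trace is minimized by a $\Sigma$ commuting with $W$. So the supremum equals $\prod_i\psi(\omega_i)$, where $\omega_1>\dots>\omega_k$ are the eigenvalues of $W$ and
$$\psi(\omega)=\sup_{x\in[\varepsilon_0/2,1]}x^{-(N+1)/2}e^{-\omega/(2x)}\le2^{(N+1)/2}\sum_xx^{-(N+1)/2}e^{-\omega/(2x)} .$$
The sum runs over the at most $\log(4/\varepsilon_0)$ powers of two in $[\varepsilon_0/2,1]$.

For standard Gaussian $z_t$, the ordered eigenvalues of $W$ have density (Muirhead, 1982, Corollary 3.2.19)
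$$\frac{2^{-kN/2}\pi^{k/2}}{\prod_i\Gamma(\frac{k+1-i}2)\Gamma(\frac{N+1-i}2)}\prod_i\omega_i^{(N-k-1)/2}e^{-\omega_i/2}\prod_{i<j}(\omega_i-\omega_j).$$
The integral $J$ is the expectation of $\prod_i\psi(\omega_i)e^{\omega_i/2}$ under this density. Bound $\omega_i-\omega_j$ by $\omega_i$ and integrate each variable over $(0,\infty)$. Put $a_i=(N+k+1-2i)/2$, so that $\sum_ia_i=kN/2$. We get
$$J\le\prod_{i=1}^k\left[\frac{\sqrt\pi\,2^{(N+1)/2}\,\Gamma(a_i)}{\Gamma(\frac{k+1-i}2)\Gamma(\frac{N+1-i}2)}\sum_xx^{(k-2i)/2}\right].$$

Each fraction is at most $2^{O(N)}$. Indeed, $\Gamma(a_i)\le\sqrt\pi\,\Gamma(a_i+\frac12)$, and restricting the beta integral to $[\frac14,\frac34]$ gives $\Gamma(y+y')\le2\cdot4^{y+y'}\Gamma(y)\Gamma(y')$ for $y,y'>0$.

Each sum over $x$ is at most $\log(4/\varepsilon_0)\,(2/\varepsilon_0)^{(2i-k)_+/2}$, and
$$\sum_{i=1}^k(2i-k)_+=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor\le k\cdot k_m .$$
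Multiplying over the blocks gives a bound that does not depend on $H_2$:
$$\log\int\bar f\le\frac D2\log\frac2{\varepsilon_0}+d\log\log\frac4{\varepsilon_0}+O(dm).$$
Lemma 4 adds $\ell+O(\log\ell)$ bits. Since $dm\le4D$, the memory is as claimed.

**Computing forgetting and intransigence.** With $g$ as in A.1 and $Q=\tau\hat A+H_2$,
$$w^{(2)}-w^*=Q^{-1}\big(\tau\hat A(\bar u-w^*)+g\big). \tag{14}$$
All these matrices are block diagonal, and $g$ is independent of $(\hat A,\bar u)$. Hence
$$\mathbb E_g\|P_j(w^{(2)}-w^*)\|_Q^2\le\tau\|P_j(\bar u-w^*)\|_{\hat A}^2+\sigma^2m_j/n. \tag{15}$$

First consider the ideal run, in which decoding is correct and $\bar u$ is never replaced. By (3),
$$\mathbb E\|\bar u-w^*\|_A^2\le\delta+4\varepsilon_0+\varepsilon_0\le6\varepsilon_0 .$$
Let $\kappa_j\ge1$ be the least number with $\Sigma/\kappa_j\preceq\hat\Sigma\preceq\kappa_j\Sigma$ on block $j$. It is independent of $\bar u$. It has the law of $\max\{\|Y\|^2/N,\ N\|Y^\dagger\|^2\}$ for an $m_j\times N$ standard Gaussian matrix $Y$.

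Gaussian concentration gives $\mathbb E\|Y\|^4\lesssim N^2$. For a $k\times N$ standard Gaussian matrix with $2\le k\le N$, Halko et al. (2011, Proposition A.3) give
$$\Pr\Big\{\|Y^\dagger\|\ge\frac{e\sqrt N}{N-k+1}\,t\Big\}\le t^{-(N-k+1)} .$$
The case $k=1$ is handled by adding a row. Here $N-k+1\ge7N/8\ge7$, so $\mathbb E\kappa_j^2\lesssim1$.

Since $\varepsilon_0I\preceq A\preceq2I$, on block $j$ we have $A/(3\kappa_j)\preceq\hat A\preceq2\kappa_jA$, and thus $\tau H_1+H_2\preceq3\kappa_jQ$. Summing (15) over the blocks shows that the ideal run has
$$\tau\mathcal E_1+\mathcal E_2\lesssim\tau\varepsilon_0+\delta=2\delta .$$

The actual run differs from the ideal one only if decoding fails or $\|z_0\|>R\sqrt d$. This event is independent of $g$. By Gaussian concentration, its probability is at most $\beta+\varepsilon_0^2\lesssim\varepsilon_0/R^2$.

On this event we still have $\|\bar u\|\le R$ and $\varepsilon_0I\preceq\hat A\preceq2I$, and $\hat A$ commutes with $H_2$. So (14) and (15) give
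$$\mathbb E_g\|w^{(2)}-w^*\|^2\le(R+1)^2+\tfrac14,\qquad\mathbb E_g\|w^{(2)}-w^*\|_{H_2}^2\le2\tau(R+1)^2+\delta .$$
The event therefore adds $O(\delta)$ to $\tau\mathcal E_1+\mathcal E_2$. We conclude that $\mathcal E_1\lesssim\delta/\tau=\varepsilon_0$ and $\mathcal E_2\lesssim\delta$. ∎

### A.4 Proof of Corollary 2 and the Examples

By (1), a learner with joint excess risk at most $t$ has $\mathbb E\mathcal F\le t$ and $\mathbb E\mathcal I\le t+\delta$. Conversely, meeting the targets $(\varepsilon,\eta)$ gives joint excess risk at most $\varepsilon+\eta$.

The upper bound in item 1 is Theorem 1(a) with $\varepsilon=\eta=\sqrt\delta$. For the lower bound, suppose that a learner has risk at most $c\sqrt\delta$, where $c<1/2$. Apply Theorem 1(b) with $\varepsilon=\eta=2c\sqrt\delta$. For small $\delta$,
$$h=2\log\frac1{2c},\qquad\log\frac\eta\delta\le\frac12\log\frac1\delta\le\ell .$$
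Choose $c=c_\gamma$ so that $C/h<\gamma$. Then $k>(1-\gamma)k_m-4$, a contradiction.

Item 2 is Theorem 1(c) with $\varepsilon=\eta=\delta^{1/2+\gamma/4}$. For the last statement, use (b) with $\varepsilon=\eta=(K+2)\delta$, for which $h\to\infty$, and use (c) with $\varepsilon=\eta=K\delta/2$.

Example 1 is this last statement with $D=d$. In Example 2, $D=(1+o(1))d^2/4$. Its first claim follows from item 1 with $\gamma/2$ in place of $\gamma$. Its second follows from (b) and (c) with $\varepsilon=\eta$ a constant multiple of $\delta^\alpha$, since $h\to\infty$ and $d\log(\eta/\delta)=o(D\ell)$. ∎
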